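# MANO WITHOUT ALIGNMENT: FULL-GRADIENT CONVERGENCE ON EVERY SMOOTH OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mano trains weight matrices by alternating row-wise and column-wise tangent projections of the momentum. Its convergence theorem omits momentum, weight decay and the alternation itself, and it assumes that the projection always retains a fixed fraction of the gradient. We remove this alignment assumption and all three simplifications. With independent random perturbations added to its gradients, Mano drives the full gradient to zero at a polynomial rate on every smooth, lower-bounded objective with at least seven rows and columns. All constants are polynomial in the dimension and the problem parameters. Scale-invariant objectives need only constant hyperparameters. General objectives use a nonnegative weight-decay coefficient computed from two norms, and we show that some scalar feedback is necessary. When gradients are reused between nearby iterates, the error after $Q$ evaluations is $\tilde O(Q^{-1/2})$ for exact gradients and $\tilde O(Q^{-1/4})$ for stochastic gradients. The proof shows that the weights follow the negative momentum buffer while a bipartite graph of its entries is connected, and that noise keeps this graph connected.

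## 1 INTRODUCTION

Matrix optimizers based on row or column normalization are inexpensive alternatives to spectral methods in language-model training. Mano (Gu & Xie, 2026; Anonymous, 2027) projects each row of the momentum orthogonally to the corresponding row of the weights and normalizes the result. At the next step it does the same with columns.

The theory covers a much smaller algorithm. Theorem 1 of Anonymous (2027) gives an $O(T^{-1/2})$ rate for row steps alone, without momentum or weight decay. It also requires the projected gradient to remain comparable to the full gradient along the whole trajectory, which already fails for $f(W)=\frac12\|W\|_F^2$. The later analysis of Nora (Yuan et al., 2026) includes momentum and standard stochastic noise. It still uses only rows, and it controls the full gradient only when the loss is invariant under rescaling each row separately.

In this study, we ask whether Mano's own projections and normalizations can find stationary points of an arbitrary smooth objective. They can, even though some gradients are invisible to both projections. Our contributions are as follows:

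- We prove a high-probability polynomial rate for the full gradient, with momentum, rotation and weight decay. The result holds for every smooth, lower-bounded objective and assumes nothing about the trajectory (Theorem 1).
- Measured in gradient evaluations, we recover the exponent $1/2$ of Anonymous (2027) without alignment, and the exponent $1/4$ of Yuan et al. (2026) for the full gradient (Corollary 2).
- We show that one random perturbation at the first step, followed by arbitrarily weak noise, already gives convergence at a logarithmic rate (Theorem 3).
- We show that the guarantee fails if the perturbation, the rotation, or the scalar feedback for general objectives is removed (Proposition 4).

## 2 PRELIMINARIES

Matrices lie in $\mathbb R^{m\times n}$ and $\|\cdot\|$ is the Frobenius norm. Put $N=mn$ and $q=\min\{m,n\}$. The operator $V_{\rm row}(W)[M]$ removes from each row of $M$ its orthogonal projection onto the span of the same row of $W$. The operator $V_{\rm col}$ does this for columns.

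Let $k_t$ be row for even $t$ and col for odd $t$, and set $d_{\rm row}=n$, $d_{\rm col}=m$. Starting from $M_{-1}=0$, Mano performs

$$M_t=\mu M_{t-1}+\widetilde G_t,\qquad V_t=V_{k_t}(W_t)[M_t],\qquad W_{t+1}=W_t-\eta\big(s\sqrt{d_{k_t}}\,\hat V_t+\lambda_tW_t\big).\tag{1}$$

Here $\widetilde G_t$ is the supplied gradient, and $\hat V_t$ rescales each nonzero active row or column of $V_t$ to unit length.

Write $\ell=\eta s\sqrt N$, $c_t=1-\eta\lambda_t$ and $D_t=\sqrt{d_{k_t}/N}\,\hat V_t$. If no active block vanishes, $D_t$ is a unit matrix orthogonal to $W_t$, so

$$W_{t+1}=c_tW_t-\ell D_t,\qquad \|W_{t+1}\|^2=c_t^2\|W_t\|^2+\ell^2.\tag{2}$$

Two observations of Anonymous (2027, Appendices C.3 and E) locate the obstacles to removing alignment. By Equation 2, the direction of the step has no effect on the weight norm. In addition, the common kernel of the two projectors is $\operatorname{span}\{W\}$ when the support graph of $W$ is connected, but nothing forces a trajectory to keep that graph connected.

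We consider three classes of objectives:

- **(G)** $f$ is $L$-smooth and bounded below.
- **(B)** $f$ satisfies (G), and $\{f\le f_{\inf}+\Delta\}$ lies in the ball of radius $R\ge2$ about the origin.
- **(S)** $f$ is $C^1$ away from zero, $f(cW)=f(W)$ for $c>0$, and $\nabla f$ is $L$-Lipschitz on the unit sphere.

Here $f_{\inf}=\inf f$ and $\Delta=1+\max_{3/4\le\|W\|\le1}f(W)-f_{\inf}$. Class (S) contains the extension $f(W/\|W\|)$ of every smooth function on the sphere. We choose units so that $\|W_0\|=1$.

The oracle returns $\nabla f(W_t)+\Xi_t$. Conditionally on the past $\mathcal F_t$, its error satisfies

$$\mathbb E\big[e^{\langle H,\Xi_t\rangle}\mid\mathcal F_t\big]\le e^{\varsigma^2\|H\|^2/2}\quad\text{for all }H.\tag{3}$$

This includes exact gradients and all bounded unbiased errors.

## 3 METHODOLOGY

This section explains the mechanism, specifies the run, and states the guarantees.

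### 3.1 THE BUFFER AS AN ITERATE

For $\alpha>0$, put $X_t=-\alpha M_t$. Then $X_t=\mu X_{t-1}-\alpha\widetilde G_t$. If $\mu$ is close to one and $W_t$ is close to $X_{t-1}$, this is an inexact stochastic gradient step. The buffer keeps the components that the projections discard, so it suffices to make the weights follow the buffer.

Call $Y$ **$y$-connected** if the bipartite graph on its rows and columns, with edges $\{(i,j):|Y_{ij}|\ge y\}$, is connected. Alternating Mano steps turn the weights toward any slowly moving, $y$-connected target. Conversely, while the weights follow the buffer, the buffer is approximately Gaussian given its value some time earlier. A Gaussian matrix is unlikely to be small across an entire cut. The proof maintains tracking and connectivity together by induction.

### 3.2 THE PERTURBED MANO RUN

Fix a horizon $T$ and a confidence parameter $A$. With $\beta$ and $R$ from Table 1, set

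$$\kappa=\frac{T^{-2/q}}{A^4},\qquad \epsilon=\Big(\frac{A^{11}}{T^{1-6/q}}\Big)^{\beta},\qquad \alpha=\frac1{A^2\epsilon^2T},\qquad \ell=\frac{\kappa\epsilon^2}{R},\qquad \sigma_*=\frac{\epsilon}{\sqrt\alpha}.\tag{4}$$

Table 1: Exponents and decay factors. In every class, $\lambda_t=(1-c_t)/\eta\ge0$.

| Class | $\beta$ | $R$ | $c_t$ |
|---|---|---|---|
| (G) | $1/10$ | $1/\epsilon$ | $\min\{1,\sqrt{(\alpha^2\lVert M_t\rVert^2-\ell^2)_+}/\lVert W_t\rVert\}$ |
| (B) | $1/6$ | given | as in (G) |
| (S) | $1/5$ | $2$ | $\sqrt{1-\ell^2}$ |

**Algorithm 1: Mano with Perturbed Gradients**

**Require:** $s>0$, $\eta=\ell/(s\sqrt N)$, any $\mu\in[1-1/(A^2T),1]$, and $\sigma\in(0,\sigma_*]$.

1. Draw $\Theta$ uniformly from the shell $\{3/4\le\|\Theta\|\le1\}$.
2. For $t=0,\dots,T$, draw a fresh standard Gaussian matrix $Z_t$, independent of $\Xi_t$ and the past. Apply Equation 1 with
$$\widetilde G_t=\nabla f(W_t)+\Xi_t+\sigma Z_t-\mathbf 1_{\{t=0\}}\Theta/\alpha .$$

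The added terms have mean zero and do not depend on the iterates. Since $\sigma>0$, almost surely no active block vanishes. In class (S), this is the published optimizer with constant hyperparameters, run on noisy gradients. In classes (G) and (B), decay acts only when the new weight norm would otherwise exceed $\alpha\|M_t\|$.

### 3.3 THEORETICAL ANALYSIS

Let $P=N+L+\Delta+\varsigma+\log T$, with $R$ added in class (B). The notation $\tilde O$ hides a fixed power of $P$.

**Convergence Analysis.** Our main result bounds the full Euclidean gradient at the actual weights.

**Theorem 1 (Convergence of Mano without Alignment).** *There is an absolute constant $C_0$ with the following property. Let $m,n\ge7$, let $f$ belong to (G), (B) or (S), and assume Equation 3. Suppose $A\ge P^{C_0}$ and $T^{1-6/q}\ge A^{21}$. From any unit $W_0$, Algorithm 1 with $\sigma=\sigma_*$ satisfies, with probability at least $1-A^{-1/2}$,*

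$$\Big(\frac1T\sum_{t=1}^T\|\nabla f(W_t)\|^2\Big)^{1/2}\le\sqrt{17\Delta}\,A\epsilon\le5\sqrt\Delta\,A^4\,T^{-\beta(1-6/q)}.\tag{5}$$

With $A=P^{C_0}$, the rate is $\tilde O(T^{-\beta(1-6/q)})$. The bound is uniform over each class and contains no angle or spectral gap.

The first perturbation acts as a random initialization. If every entry of $W_0$ has magnitude at least $4/A$, the same proof permits $\Theta=W_0$ and $\Delta=1+f(W_0)-f_{\inf}$.

**Gradient Evaluations.** A Mano step costs $O(mn)$ operations and need not use a new gradient. Keep an anchor $\bar W$ and a stored gradient, and refresh them at $t=0$ and whenever $\|W_t-\bar W\|>\epsilon$. A refresh sets $\bar W=W_t$ and stores either the exact gradient or the mean of $\lceil\epsilon^{-2}\rceil$ oracle calls. In class (S), remove the component of this mean along $\bar W$. Use the stored gradient in place of $\nabla f(W_t)+\Xi_t$.

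**Corollary 2 (Oracle Complexity).** *Under the hypotheses of Theorem 1, with probability at least $1-A^{-1/2}$, this implementation satisfies Equation 5 and uses at most $A^2\epsilon^{-2}$ exact gradients or $A^2\epsilon^{-4}$ stochastic gradients. With $A=P^{C_0}$, its error in terms of the number $Q$ of evaluations is $\tilde O(Q^{-1/2})$ or $\tilde O(Q^{-1/4})$, respectively.*

**Weak Noise.** The level $\sigma_*$ grows with $T$. Our proof needs this growth only for the polynomial rate.

**Theorem 3 (Convergence under Arbitrarily Weak Noise).** *Fix $m,n\ge7$, an objective in (G), (B) or (S), and $\varsigma$. Take $A=P^{C_0}$ and any $\sigma\in(0,\sigma_*]$. With probability tending to one as $T\to\infty$, Algorithm 1 satisfies*

$$\min_{1\le t\le T}\|\nabla f(W_t)\|=O\big((\log T)^{-1/2}\big).$$

Appendices A and B contain the proofs.

## 4 COUNTEREXAMPLES

We now remove one ingredient at a time. The examples allow any momentum, time-varying learning rates, and any factors $0<c_t\le1$.

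**Proposition 4 (Necessary Ingredients).** *Let $m,n\ge2$. In (b) and (c), allow any gradient noise for which no active block vanishes.*

*(a) With exact, unperturbed gradients, each class contains an objective and a start, with no zero row or column, such that $\|\nabla f(W_t)\|\ge1$ for all $t$.*

*(b) With row steps only, there are a strongly convex quadratic and a start such that $\|\nabla f(W_t)\|^2\ge1-1/m$ for all $t$, even with adaptive learning rates and decay.*

*(c) If learning rates and decay are fixed in advance, some strongly convex quadratic has $\frac1T\sum_{t=1}^T\|\nabla f(W_t)\|\ge1$.*

Theorem 1 and part (b) give rotation a provable role: it lets the optimizer learn the relative sizes of the rows. Appendix C gives the constructions.

## 5 RELATED WORK

**Convergence of normalized matrix optimizers.** The closest results are Theorems 1 and 4 of Anonymous (2027). Both assume alignment, and the stochastic one also requires projected noise smaller than the projected gradient. Yuan et al. (2026) obtain an $O(T^{-1/4})$ rate for the row-projected gradient without weight decay. Hübler et al. (2026) obtain that exponent for the Riemannian gradient of an idealized method on the Oblique manifold. RODE (Xu et al., 2026) adds a radial update and proves convergence to a neighborhood under an alignment condition. RMNP (Deng et al., 2026) normalizes rows without tangent projection, so the obstacles studied here do not arise.

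**Auxiliary iterates and norm control.** Treating accumulated gradients as the main variable comes from dual averaging (Nesterov, 2009), which Pethick et al. (2026) connect to modern optimizers. Our descent argument follows perturbed-iterate and error-feedback analyses (Mania et al., 2017; Karimireddy et al., 2019). The decay rule is a form of weight norm control (Loshchilov, 2023), with the target supplied by the buffer. Reusing gradients until the iterate has moved is related to lazy aggregation (Chen et al., 2018).

**Connectivity and perturbation.** Lemma 5 makes the common-kernel calculation of Anonymous (2027) quantitative. Bipartite expansion also governs matrix scaling (Kwok et al., 2019), and Kwok et al. (2017) use random perturbations to speed up scaling dynamics. Our union bound over cuts is the classical argument for random graphs. Gradient noise is an established training device (Neelakantan et al., 2015). The volume argument behind Theorem 3 is in the spirit of Lee et al. (2016). What we add is the tracking estimate for Mano's normalized steps and the proof that connectivity persists along the resulting trajectory.

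## 6 CONCLUSION

**Limitations.** Measured in optimizer steps, our exponents are smaller than the $1/2$ available under alignment, and we do not claim that they are optimal. The polynomial constants are large. The analysis needs momentum very close to one, so it does not explain training at $\mu=0.95$. Classes (G) and (B) use a variable decay coefficient, whereas the published pseudocode uses a constant one. We report no experiments.

**Summary.** With perturbed gradients and explicit scalar hyperparameters, Mano finds approximate stationary points of every smooth, lower-bounded objective when $m,n\ge7$. Momentum stores the gradient components that projection removes, and rotation transfers them to the weights. Noise keeps the buffer connected, which is what this transfer requires.

## A GEOMETRY OF ORIENTATION ROTATION

This section is deterministic and does not involve the objective.

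### A.1 Connected Targets

**Lemma 5 (Two-Sided Tangent Bound).** *Let $Y,W,W'$ have unit norm, with $Y$ being $y$-connected. Put $U=V_{\rm row}(W)[Y]$ and $U'=V_{\rm col}(W')[Y]$. Then*

$$\sin\angle(W,Y)\le4z,\qquad z:=\frac{\sqrt{2q}}y\big(\|U\|+\|U'\|+\|W-W'\|\big).$$

*Proof.* We may assume $z<1/4$. Then $\|U\|,\|U'\|\le yz<y\le1$. Every row and column of $Y$ has an entry of magnitude at least $y$. Hence the rows of $Y-U$ and the columns of $Y-U'$ are nonzero, and there are scalars $a_i,a'_j$ with

$$W_{ij}=a_i(Y-U)_{ij},\qquad W'_{ij}=a'_j(Y-U')_{ij}.$$

Let $a_*$ be one of these scalars with largest magnitude, and put $\bar a=\max\{1,|a_*|\}$. Subtracting the two identities on an edge $(i,j)$ gives

$$|a_i-a'_j|\le\frac{\bar a}y\big(|U_{ij}|+|U'_{ij}|+|W_{ij}-W'_{ij}|\big).$$

A simple path has at most $2q$ edges. Summing along such a path and applying Cauchy–Schwarz gives $|a_i-a_*|\le\bar az$ for every $i$. Therefore

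$$\|W-a_*Y\|\le\bar az\|Y-U\|+\bar a\|U\|\le2\bar az.$$

It follows that $|a_*|\le1+\bar a/2$, so $\bar a\le2$. Finally, $\sin\angle(W,Y)=\operatorname{dist}(W,\mathbb RY)\le4z$. □

### A.2 Tracking a Moving Target

**Lemma 6 (Tracking).** *Let $\theta:=432\sqrt N\ell/y\le1/10$, and let $J\ge400\sqrt NR/y$ be even. Suppose that for $0\le u,v\le t$:*

- *Equation 2 holds with $c_u>0$;*
- *$Y_u$ is a $y$-connected positive multiple of $-M_u$, and $\|Y_u\|\le R$;*
- *$\big|\|W_{u+1}\|-\|Y_u\|\big|\le2\ell$;*
- *$\|Y_u-Y_v\|\le\ell$ whenever $|u-v|\le J$.*

*Put $\Phi_j=\angle(W_{jJ},Y_{jJ})$ and assume $\Phi_0\le\pi-2\theta$. Then*

$$\angle(W_{t+1},Y_t)\le\max\{3\theta,\Phi_{\lfloor t/J\rfloor}\}+\theta.\tag{6}$$

*If $(j+1)J\le t$ and $Y_{jJ}$ is $y'$-connected with $y'\ge y$, then*

$$\Phi_{j+1}\le\max\Big\{3\theta,\ \Phi_j-\frac{J\ell y'}{192\sqrt N\|Y_{jJ}\|^2}\Big\}.\tag{7}$$

*Proof.* Consider the window starting at $jJ$, truncated at $t$ if necessary. By induction on $j$, we have $\Phi_j\le\pi-2\theta$. Put

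$$Y=Y_{jJ},\qquad r=\|Y\|,\qquad h=\ell/r,\qquad \phi_u=\angle(W_u,Y),\qquad v_u=\|V_{k_u}(W_u)[Y/r]\|.$$

Since $r\ge y'\ge y$, we have $h\le\theta/432$. The angle $h_u$ between $W_u$ and $W_{u+1}$ is acute, and $\sin h_u=\ell/\|W_{u+1}\|\in[h/2,2h]$. Thus $h_u\le4h$ and $1-\cos h_u\le4h^2$.

The quantity $-\langle D_u,Y_u\rangle$ equals $\sqrt{d_{k_u}/N}$ times the sum of the block norms of $V_{k_u}(W_u)[Y_u]$. Since $\|Y_u-Y\|\le\ell$,

$$-\langle D_u,Y/r\rangle\ge\sqrt{q/N}\,v_u-2h.$$

Substituting into $\cos\phi_{u+1}=\cos h_u\cos\phi_u-\sin h_u\langle D_u,Y/r\rangle$ gives

$$\cos\phi_{u+1}-\cos\phi_u\ge\tfrac h2\sqrt{q/N}\,v_u-8h^2.$$

For even $u$, apply Lemma 5 to the normalizations of $Y,W_u,W_{u+1}$. It gives

$$v_u+v_{u+1}\ge\frac{y'\sin\phi_u}{4\sqrt{2q}\,r}-4h.$$

Put $\omega=hy'/(24\sqrt Nr)$. Then $\omega\le h$ and $\omega\theta\ge18h^2$, so

$$\cos\phi_{u+2}-\cos\phi_u\ge2\omega\sin\phi_u-18h^2\ge\omega(2\sin\phi_u-\theta).$$

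If $\sin\phi_u\ge\theta$, it follows that $\phi_{u+2}\le\phi_u-\omega/2$, because

$$\cos(\phi_u-\omega/2)\le\cos\phi_u+\tfrac\omega2\sin\phi_u+\tfrac{\omega^2}8\le\cos\phi_u+\omega\sin\phi_u.$$

If $\sin\phi_u<\theta$ and $\phi_u\le\pi-2\theta$, then $\phi_u\le\pi\theta/2$ and $\phi_{u+2}\le\phi_u+8h\le2\theta$. Induction on $i$ therefore yields

$$\phi_{jJ+2i}\le\max\{2\theta,\Phi_j-i\omega/2\}.$$

One further step changes the angle by at most $4h$, and $\angle(Y_u,Y)\le2h$ throughout the window and at its right endpoint. This proves Equation 6. Taking $i=J/2$ and using $J\omega\ge16h$ gives $\Phi_{j+1}\le\max\{3\theta,\Phi_j-J\omega/8\}$, which is Equation 7. □

## B PROOF OF CONVERGENCE

We fix the scales, define a high-probability event, and then argue deterministically on that event.

### B.1 Scales and Notation

Write $a\lesssim b$ when $a\le P^Cb$ for an absolute constant $C$ independent of $C_0$. Write $a\ll b$ when $a\lesssim b/\sqrt A$. Only finitely many such estimates occur. We choose $C_0$ last, so that each relation $\ll$ absorbs the constants and powers of $P$ needed below.

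The hypotheses give $\epsilon\le1/A$. Equation 4 gives

$$\alpha=\kappa^3\epsilon^{1/\beta-2}/A,\qquad \alpha T\epsilon^2=A^{-2},\qquad 1-\mu\le\alpha\epsilon^2.$$

In particular, $\alpha\le\kappa\epsilon^3$ and $\varsigma\le\sigma_*$.

Put $y=A\kappa\epsilon$ and define $\theta$ as in Lemma 6. Let $J=2\lceil200\sqrt NR/y\rceil$ in (S), and $J=2\lceil2R/\ell\rceil$ otherwise. Define

$$t_0=J\lceil A^2/(\ell J)\rceil,\qquad K=\lceil\kappa/\alpha\rceil.$$

Substitution in each of the three classes gives

$$\ell\ll y,\qquad R\theta\lesssim\epsilon/A,\qquad \alpha J\epsilon^2\lesssim\ell^2/A,\qquad \alpha J\ll\ell,\qquad \alpha t_0\ll\kappa\epsilon.\tag{8}$$

Thus $\theta$ and $J$ satisfy the requirements of Lemma 6. Also $t_0\le K$ and $\kappa\le\alpha K\le2\kappa$.

In (G) and (B), put $Y_t=X_t$ and $b=\nabla f$. In (S), put $Y_t=X_t/\|X_t\|$ and

$$b(X)=\min\{1,2\|X\|\}\,\nabla f(X/\|X\|),\qquad b(0)=0.$$

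In (S), the gradient vanishes at a minimizer on the sphere, so its norm on the sphere is at most $2L$. Moreover, $\nabla f(X)=\nabla f(X/\|X\|)/\|X\|$ is orthogonal to $X$ and is $O(L)$-Lipschitz on $\{\|X\|\ge1/4\}$. In every class, $b$ has a global Lipschitz constant $\Lambda$ with $1\le\Lambda=O(1+L)$. Define $\Psi(X)=X-\alpha b(X)$.

To cover Corollary 2 as well, write the oracle input as $g_t+\Xi_t$, where $g_t$ is $\mathcal F_t$-measurable and

$$\|\bar W_t-W_t\|\le\epsilon,\qquad \|g_t-\nabla f(\bar W_t)\|\lesssim\epsilon,\qquad g_t\perp\bar W_t\ \text{ in (S)}.\tag{9}$$

For Theorem 1, take $\bar W_t=W_t$ and $g_t=\nabla f(W_t)$. With $b_t=b(X_{t-1})$ and $\zeta_t=\alpha(\Xi_t+\sigma Z_t)$, for $t\ge1$ we have

$$X_t=X_{t-1}-\alpha(b_t+E_t)-\zeta_t,\qquad E_t:=g_t-b_t+\frac{1-\mu}\alpha X_{t-1}.\tag{10}$$

### B.2 The Good Event

A *cut* $\mathcal C$ is the set of matrix positions crossing a nontrivial partition of the row and column vertices. For $t\ge K$, define

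$$\Gamma_t=\Psi^K(X_{t-K})-\alpha\sigma\sum_{u=t-K+1}^tZ_u.$$

**Lemma 7 (Noise Estimates).** *Outside an event of probability $\lesssim1/A$, the following hold at all times up to $T$. Only (d) requires $\sigma=\sigma_*$.*

*(a) On every time interval $I$, $\|\sum_{u\in I}\zeta_u\|\lesssim\epsilon\sqrt{\alpha|I|}$ and $\|\sum_{u\in I}\Xi_u\|\lesssim\sqrt{|I|}$.*

*(b) For each of the choices $H_u=-\nabla f(X_{u-1})/\epsilon$, $H_u=AX_{u-1}$ and $H_u=-AX_{u-1}$,*

$$\sum_{u=1}^t\langle H_u,\zeta_u\rangle\le\alpha\epsilon^2\sum_{u=1}^t\|H_u\|^2+\log T.$$

*(c) $\min_{ij}|\Theta_{ij}|\ge4/A$ and $\angle(W_0,\Theta)\le\pi-1/A$.*

*(d) Every cut satisfies $\|\Gamma_t|_{\mathcal C}\|\ge3y\sqrt{|\mathcal C|}$.*

*Proof.* Since $\sigma,\varsigma\le\sigma_*$, we have $\mathbb E[e^{\langle H,\zeta_u\rangle}\mid\mathcal F_u]\le e^{\alpha\epsilon^2\|H\|^2}$. Chernoff's bound in each coordinate, with a union bound over coordinates and intervals, gives (a) with failure probability at most $1/T\le1/A$. Ville's maximal inequality for the three exponential supermartingales gives (b) with failure probability at most $3/T$.

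For a uniform point on the sphere, each coordinate and the angle to a fixed vector have density at most $\sqrt N$. This gives (c).

For (d), condition on $X_{t-K}$. The entries of $\Gamma_t$ are then independent Gaussians with variance $\alpha K\epsilon^2\ge\kappa\epsilon^2$. The unit ball in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Bounding the Gaussian density by its maximum gives

$$\mathbb P\big(\|\Gamma_t|_{\mathcal C}\|<3y\sqrt{|\mathcal C|}\big)\le\Big(\frac{3\sqrt e\,y}{\sqrt\kappa\,\epsilon}\Big)^{|\mathcal C|}\le p^{|\mathcal C|},\qquad p:=\frac{5T^{-1/q}}A.$$

Represent a cut by a side with $i$ rows and $j$ columns, chosen so that $i/m+j/n\le1$. Then

$$|\mathcal C|=in+jm-2ij\ge\frac{in+jm}2\ge\frac{(i+j)q}2.$$

When $i+j=1$ we have $|\mathcal C|\ge q$ directly, so every cut has at least $q$ positions. The sum of the probabilities over all cuts is at most

$$(m+n)p^q+\sum_{d\ge2}\big((m+n)p^{q/2}\big)^d\lesssim p^q\lesssim\frac1{AT}.$$

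A union bound over $t$ proves (d). □

### B.3 Descent, Connectivity and Tracking

*Proof of Theorem 1.* Work on the event of Lemma 7, which has probability at least $1-A^{-1/2}$. We prove the following by induction on $t\le T$:

- **(I1)** $f(X_t)+\frac\alpha8\sum_{u=1}^t\|b_u\|^2\le f_{\inf}+\Delta$.
- **(I2)** $\|X_t\|\le R$, and $\|X_t\|\ge1/2$ in (S).
- **(I3)** $X_t$ is $2y$-connected. If $t\le2K$, then $\|X_t-\Theta\|\le1/A$.
- **(I4)** If $t\ge t_0$, then $\|W_{t+1}-Y_t\|\le\epsilon/4$.

In (G) and (B), we use the standard inequality $\|\nabla f\|^2\le2L(f-f_{\inf})$. At time zero,

$$\|X_0-\Theta\|\lesssim\alpha+\epsilon\sqrt\alpha\ll\ell.$$

Hence $f(X_0)\le f_{\inf}+\Delta-1/2$, and Lemma 7(c) gives the base case. It also gives $\angle(W_0,Y_0)\le\pi-2\theta$, since $\ell,\theta\ll1/A$.

Now assume (I1)–(I4) at all times before $t$. For $1\le u\le t$, we have $b_u=\nabla f(Y_{u-1})$ and $\|b_u\|\lesssim1$. For $u\le t_0$, both $W_u$ and $Y_{u-1}$ have norm at most $2$. By (I4), Equation 9 and $\epsilon^2R\lesssim\epsilon$,

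$$\|E_u\|\lesssim1\quad(u\le t_0),\qquad \|E_u\|\lesssim\epsilon\quad(u>t_0).\tag{11}$$

Equation 10 and Lemma 7(a) then give

$$\|X_v-X_u\|\lesssim\alpha(v-u)+\epsilon\sqrt{\alpha(v-u)}\qquad(0\le u\le v\le t).\tag{12}$$

The implied factors come from the fixed bounds (I1)–(I4), so they do not grow during the induction.

**Descent.** We have $\nabla f(X_{u-1})=w_ub_u$ with $w_u\in[1/2,2]$. Also $\|X_u-X_{u-1}\|^2\lesssim\alpha\epsilon^2$. In (S), the segment between these two points therefore stays in $\{\|X\|\ge1/4\}$. Smoothness and Young's inequality give

$$f(X_u)-f(X_{u-1})\le-\frac\alpha4\|b_u\|^2+\alpha\|E_u\|^2-\langle\nabla f(X_{u-1}),\zeta_u\rangle+\tilde O(\alpha\epsilon^2).$$

By Lemma 7(b), the inner-product terms sum to at most $4\alpha\epsilon\sum_u\|b_u\|^2+\epsilon\log T$. Hence

$$f(X_t)+\frac\alpha8\sum_{u=1}^t\|b_u\|^2\le f(X_0)+\tilde O(\alpha t_0+A^{-2}+\epsilon).$$

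The last term is $\ll1$, which proves (I1). Cauchy–Schwarz now gives

$$\alpha\sum_{u=1}^t\|b_u\|\le\sqrt{8\Delta\alpha T}\lesssim\frac1{A\epsilon}.\tag{13}$$

**Radius.** In (B), (I2) follows from (I1). In (G), Equations 10, 11 and 13 with Lemma 7(a) give $\|X_t\|\lesssim1/(A\epsilon)\ll R$.

In (S), expand

$$\|X_u\|^2-\|X_{u-1}\|^2=-2(1-\mu)\|X_{u-1}\|^2-2\alpha\langle X_{u-1},g_u\rangle-2\langle X_{u-1},\zeta_u\rangle+\|X_u-X_{u-1}\|^2.$$

The first and last terms sum to $\tilde O(A^{-2})$ in magnitude. The sum of the third terms has magnitude $\lesssim1/A$ by Lemma 7(b). Since $g_u\perp\bar W_u$, for $u>t_0$ we have

$$|\langle X_{u-1},g_u\rangle|\le2\|Y_{u-1}-\bar W_u\|\,\|g_u\|\lesssim\epsilon(\|b_u\|+\epsilon).$$

By Equation 13, the second terms contribute $\tilde O(\alpha t_0+1/A)$ in total. Thus $\big|\|X_t\|^2-\|\Theta\|^2\big|\ll1$, which proves (I2).

**Connectivity.** If $t\le2K$, Equation 12 gives $\|X_t-\Theta\|\lesssim\kappa+\epsilon\sqrt\kappa\ll1/A$. Every entry of $X_t$ then has magnitude at least $3/A\ge2y$.

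Suppose $t>2K$. For $t-K\le u\le t$, put $\bar X_u=\Psi^{u-t+K}(X_{t-K})$, and let $\delta=\max_u\|X_u-\bar X_u\|$. All steps in this window occur after $t_0$. Equations 10 and 11 with Lemma 7(a) give

$$\delta\le2\kappa\Lambda\delta+\tilde O(\kappa\epsilon+\epsilon\sqrt\kappa).$$

Since $\kappa\Lambda\ll1$, we obtain $\delta\lesssim\epsilon$. The Gaussian sums cancel in the difference

$$X_t-\Gamma_t=-\alpha\sum_{u=t-K+1}^t\big(b(X_{u-1})-b(\bar X_{u-1})+E_u+\Xi_u\big).$$

Consequently,

$$\|X_t-\Gamma_t\|\lesssim\kappa\epsilon+\sqrt{\alpha\kappa}\lesssim\kappa\epsilon\ll y.$$

By Lemma 7(d), every cut satisfies $\|X_t|_{\mathcal C}\|\ge2y\sqrt{|\mathcal C|}$. Each cut therefore contains an entry of magnitude at least $2y$, which proves (I3).

**Tracking.** Normalization is $2$-Lipschitz on $\{\|X\|\ge1/2\}$. In all classes, Equations 8 and 12 therefore give $\|Y_v-Y_u\|\le\ell$ for $u,v\le t$ with $|v-u|\le J$.

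We next check the norm condition of Lemma 6. In (S), both norms equal one. Otherwise, put $\rho_u=\|W_{u+1}\|$ and $r_u=\|X_u\|>\ell$. The decay rule gives $c_u>0$ and

$$\rho_u=\min\Big\{\sqrt{\rho_{u-1}^2+\ell^2},\,r_u\Big\}\ge\min\Big\{\rho_{u-1}+\frac{\ell^2}{3R},\,r_u\Big\}.$$

Since $\rho_0\ge r_0-\ell$, iteration yields

$$\rho_v\ge\min_{0\le u\le v}\Big\{r_u-\ell+\frac{(v-u)\ell^2}{3R}\Big\}.$$

Because $J\ge4R/\ell$, we also have

$$r_u\ge r_v-\ell\Big\lceil\frac{v-u}J\Big\rceil\ge r_v-\ell-\frac{(v-u)\ell^2}{4R}.$$

Hence $r_v-2\ell\le\rho_v\le r_v$, and Lemma 6 applies.

Let $t\ge t_0$. Before time $t_0$, the targets are $1/A$-connected and have norm at most $2$. The decrements in Equation 7 over these windows total at least

$$\frac{t_0\ell}{768\sqrt NA}\ge\frac A{768\sqrt N}>\pi.$$

Thus $\Phi_j\le3\theta$ whenever $t_0\le jJ\le t$. Equations 6 and 8 give $\|W_{t+1}-Y_t\|\le2\ell+4R\theta\ll\epsilon$. This proves (I4) and closes the induction.

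**Gradient bound.** We have $\|\nabla f(W_u)-b_u\|\le L\|W_u-Y_{u-1}\|$. By (I1) and (I4), for every $t\le T$,

$$\alpha\sum_{u=1}^t\|\nabla f(W_u)\|^2\le16\Delta+2L^2(16\alpha t_0+A^{-2})\le17\Delta.\tag{14}$$

Taking $t=T$ and dividing by $\alpha T=(A\epsilon)^{-2}$ proves Equation 5. □

### B.4 Gradient Reuse

*Proof of Corollary 2.* Let $g_t$ be the stored gradient and set $\Xi_t=0$. Include in $\mathcal F_t$ any samples drawn for a refresh at time $t$. By coordinate-wise Chernoff bounds, all stored means have error $\lesssim\epsilon$ outside an event of probability $1/T$. Equation 9 then holds, so the preceding proof applies. It remains to count refreshes.

For $t\ge1$, the norm bounds from the tracking step give

$$\|W_{t+1}-W_t\|\le\|W_t\|-\|W_{t+1}\|+2\ell\le5\ell.$$

The number of refreshes up to $t_0$ is therefore at most

$$2+5\ell t_0/\epsilon\lesssim(A^2+R)/\epsilon\lesssim A\epsilon^{-2}.$$

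Let $t_0<u<v$ be consecutive refresh times. By (I4), $\|Y_{v-1}-Y_{u-1}\|\ge\epsilon/2$, so $\|X_{v-1}-X_{u-1}\|\ge\epsilon/4$. Put

$$S=\alpha\sum_{w=u}^{v-1}\big(1+\|b_w\|^2/\epsilon^2\big).$$

Equations 10 and 11 with Lemma 7(a) bound the same displacement by $\tilde O(\epsilon(S+\sqrt S))$. Hence $S\gtrsim1$. By (I1), the values of $S$ over disjoint intervals sum to at most $\alpha T+8\Delta\epsilon^{-2}\lesssim\epsilon^{-2}$.

The total number of refreshes is thus $\lesssim A\epsilon^{-2}\ll A^2\epsilon^{-2}$. Both evaluation counts follow. □

### B.5 Weak Noise

*Proof of Theorem 3.* Here $O(\cdot)$ may depend on $f,m,n$. Put

$$\tau=\frac{\log(1/\epsilon)}{8N\Lambda},\qquad T'=\lfloor\tau/\alpha\rfloor.$$

For large $T$, we have $T'\le T$, and $\tau$ is of order $\log T$. Lemma 7(d) was used only to prove connectivity. We replace it, up to time $T'$, by an estimate for $\Gamma'_t=\Psi^t(\Theta)$.

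Since $\alpha\Lambda\le1/2$, the map $\Psi$ is a bijection with an $e^{2\alpha\Lambda}$-Lipschitz inverse. For $t\le T'$, the density of $\Gamma'_t$ is therefore $O(e^{2N\Lambda\tau})=O(\epsilon^{-1/4})$.

We also have $\|b(\Gamma'_t)\|=O(1)$. In (S) this holds because $b$ is bounded, and otherwise because gradient descent does not increase $f$. Thus $\Gamma'_t$ moves by $O(\alpha)$ per step and stays in a ball of radius $O(\tau)$.

A matrix that is not $2\sqrt\epsilon$-connected has at least $q$ entries of magnitude below $2\sqrt\epsilon$. For each fixed $t\le T'$, this happens to $\Gamma'_t$ with probability $O(\tau^N\epsilon^{q/2-1/4})$. Take a union bound over the $O(\tau/\epsilon)$ multiples of $\lfloor\epsilon/\alpha\rfloor$ in $[0,T']$. Since $q\ge7$, the matrices at all these times are $2\sqrt\epsilon$-connected with probability tending to one. Every other $\Gamma'_t$ is within $O(\epsilon)$ of one of them.

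Run the induction of Appendix B.3 on this event and the events of Lemma 7(a)–(c). At the connectivity step, Equations 8, 10 and 11 and the discrete Grönwall inequality give

$$\|X_t-\Gamma'_t\|\lesssim e^{\Lambda\tau}\big(\ell+\alpha t_0+\epsilon\tau+\epsilon\sqrt\tau\big)\lesssim\epsilon^{7/8}.$$

The hidden factor is polylogarithmic in $T$, so this distance is $o(\sqrt\epsilon)$. Hence $X_t$ is $\sqrt\epsilon$-connected, and $\sqrt\epsilon\ge2y$.

All other steps use only upper bounds on the noise and remain valid. Equation 14 at time $T'$ gives

$$\min_{1\le t\le T'}\|\nabla f(W_t)\|^2\le\frac{17\Delta}{\alpha T'}=O(1/\log T).\qquad\square$$

## C PROOFS OF THE COUNTEREXAMPLES

*Proof of Proposition 4.* (a) Choose unit matrices $F_1,F_2$ whose sets of nonzero rows partition the rows and whose sets of nonzero columns partition the columns. Put

$$W_0=(F_1+F_2)/\sqrt2,\qquad F=(F_1-F_2)/\sqrt2.$$

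Use $f(W)=\frac12\|W-F\|^2$ for (G) and (B), and $f(W)=\langle F,W\rangle/\|W\|$ for (S). At $\rho W_0$ with $0<\rho\le1$, the gradients are $\rho W_0-F$ and $F/\rho$, respectively. Both have norm at least one. Both lie in $\operatorname{span}\{F_1,F_2\}$, which the row and column projectors at $\rho W_0$ annihilate. By induction, $V_t=0$ and the iterates remain on this ray.

(b) Start with equal row norms. A row step of length $\ell_t$ maps each squared row norm $x$ to $c_t^2x+\ell_t^2/m$, so the rows keep a common norm $\rho_t$. For $f(W)=\frac12\|W-e_1e_1^\top\|^2$,

$$\|\nabla f(W_t)\|^2\ge(1-\rho_t)^2+(m-1)\rho_t^2\ge1-1/m.$$

(c) By Equation 2, $\rho_t=\|W_t\|$ does not depend on the objective. For $f_a(W)=\frac12\|W-ae_1e_1^\top\|^2$, we have $\|\nabla f_a(W_t)\|\ge|\rho_t-a|$. Since $|\rho_t-1|+|\rho_t-3|\ge2$ for every $t$, the claim holds for $a=1$ or $a=3$. □
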